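# Sparse Backpropagation for Bregman Learning: Growing a Network at the Cost of Knowing Its Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LinBreg algorithm of Bungert, Roith, Tenbrinck and Burger grows a sparse neural network by switching on a weight once its accumulated gradient crosses a threshold. The network is sparse, but every step evaluates the gradient of every absent weight. We prove that this is unnecessary. Let the initial subgradient, which LinBreg leaves free on absent weights, be uniformly random. Then the whole trajectory can be generated with $\tilde O(N+s)$ expected operations per sample, where $N$ is the number of neurons and $s$ is the expected number of weights that are ever non-zero. Up to logarithms, this is the cost of training with the right mask supplied in advance. The result holds for every feed-forward network, loss, data set and step size. It uses a stored record of activations and backpropagated errors, and a sampler that reads this record backwards in time. For the zero subgradient we show that such a bound would refute the strong exponential time hypothesis, and we identify the quantity that governs the cost instead. For smooth non-convex losses we deduce stationarity guarantees with the iteration count of SGD and a cost per sample that is subquadratic in the width.

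**Keywords:** Bregman Iterations, Sparse Neural Networks, Sparse Backpropagation, Exact Simulation, Fine-Grained Complexity

## 1 Introduction

A sparse network is cheap to evaluate, and it is cheap to train once its mask is known. The expensive part is finding the mask. Methods that use gradients to grow connections need information about the weights that are absent, and a layer of width $n$ has about $n^2$ of these.

Bungert et al. (2022) derived such a growth rule from linearized Bregman iterations. Their algorithm *LinBreg* accumulates gradients in a subgradient variable and obtains the weights by soft shrinkage. The first open problem in their conclusion is to combine it with sparse backpropagation. They also name the obstacle: to decide whether a weight deserves an update, one apparently has to compute its gradient first.

We show how to make all of these decisions correctly while computing very few of the gradients. Our **main contributions** are as follows.

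- For a uniformly random initial subgradient, we generate the iterates of LinBreg, with or without momentum, at the cost of training only the weights that LinBreg uses, up to logarithms (Theorem 1). No smoothness, convexity or compressibility of gradients is assumed.
- For a randomly weighted $\ell_1$-norm, our sampler has no failure probability and its overhead per used weight is constant.
- For the zero subgradient, we prove a conditional lower bound that excludes such a result (Theorem 5). We match it with an algorithm whose cost is a soft count of the weights, and which has a version with small memory (Theorem 6).
- For smooth non-convex losses, we bound the number of used weights and hence the total cost of training (Theorem 7).

Section 1.1 states the algorithm, Section 1.2 reviews earlier work, and Sections 1.3 and 1.4 fix notation. We derive the algorithm in Section 2 and state its guarantees in Section 3.

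### 1.1 The Algorithm in a Nutshell

For one sample, the gradient of a weight matrix is an outer product. Thus the $t$-th sample contributes an amount $\xi_e(t)=b_i(t)a_j(t)$ to the accumulated gradient of a weight $e=(i,j)$. The vectors $a(t)$ and $b(t)$ come from backpropagation through the *sparse* network. We append them to a *tape*, from which any past $\xi_e(t)$ can be read with one multiplication.

> **Algorithm 1:** *TapeBreg*, with parameter $\rho>0$.
>
> Let $\mathcal A$ be the support of the initial weights. For each minibatch:
>
> 1. For each sample $t$ in the minibatch:
>    - **Backpropagate** through the sparse network and record $a(t),b(t)$.
>    - **Propose** each weight $e$ independently with probability $1-e^{-|\xi_e(t)|/\rho}$.
>    - **Look back** for each proposed $e\notin\mathcal A$. Draw an exponential variable $X$ of mean $\rho$, conditioned on $X<|\xi_e(t)|$, and set $z\gets-X$. For $t'=t,t-1,\dots,1$, set $z\gets z+\operatorname{sign}(\xi_e(t))\,\xi_e(t')$. Reject $e$ as soon as $z\le0$.
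>    - **Track** each such $e$ that was not rejected. Draw its initialization as in Section 2.3, compute its current state from the tape, and add it to $\mathcal A$.
> 2. Apply the LinBreg update to the biases and to the weights in $\mathcal A$.

Nothing is stored for an individual weight outside $\mathcal A$. Proposals can be far more numerous than acceptances, and a single look-back can run through the entire tape. The main point of the analysis is that all look-backs together cost, in expectation, only a constant multiple of the work of training the weights in $\mathcal A$.

### 1.2 Related Work

**Sparse-to-Sparse Training.** Random regrowth (Mocanu et al., 2018; Bellec et al., 2018) has sparse cost but ignores the gradients of absent weights. Gradient-driven regrowth evaluates dense gradients, either at every step (Dettmers and Zettlemoyer, 2019) or periodically (Evci et al., 2020). Heddes et al. (2024) obtain a cost linear in the number of neurons and connections by sampling candidates from product distributions and growing the best of them. Our proposal step is of this kind. In their method the sampling defines a new growth rule. In ours it reproduces a rule that depends on all past gradients of all weights.

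**Sparse Backpropagation for LinBreg.** Bungert et al. (2022) suggested alternating full and masked steps. Lunk et al. (2026) develop this into a multilevel method with a convergence proof and substantial savings in experiments. It changes the iterates and still needs a dense gradient in each cycle.

**Sketching.** Steinhardt and Duchi (2015) sketch the dual variable of $\ell_1$-regularized dual averaging to save memory. Yang et al. (2019) use the compressed matrix multiplication of Pagh (2013) for subquadratic hard thresholding in quadratic regression, under restricted strong convexity. Our Theorem 6 combines Pagh's sketch with dyadic time windows, a device also used in interior point methods (Dong et al., 2021). Theorem 1 uses no sketch.

**Lazy Sampling.** Deferring random choices until they matter is classical. Lu (2021) uses it to simulate iterations with random matrices. Our sampler is a form of thinning (Lewis and Shedler, 1979). Its first-visit test and amortization are reminiscent of the coverage algorithm of Karp et al. (1989), and its proposal step adapts the geometric skipping of Miller and Hagberg (2011). Random $\ell_1$ weights appear in the randomized Lasso (Meinshausen and Bühlmann, 2010). We know of no earlier method that reproduces dense gradient-driven growth at the cost of the grown network.

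### 1.3 Preliminaries on Neural Networks

We consider feed-forward networks with layer sizes $n_l$ and put
$$N=\sum_l n_l,\qquad d=\sum_l n_ln_{l-1}.$$
For one sample, backpropagation returns the gradient of each weight matrix as an outer product of an error vector and an activation vector. All these vectors are computed with $O(N+\#\{\text{non-zero weights}\})$ operations. At a kink of an activation function, "gradient" means whatever fixed rule backpropagation uses.

Arithmetic, elementary functions, activations, uniform random numbers and dictionary accesses have unit cost. The derivative of the loss with respect to the output costs $O(N)$.

We run $K$ steps with minibatches of size $r$ and number the samples by $t=1,\dots,T$, where $T=Kr$. In step $k$, with step size $\tau^{(k)}$, we absorb the factor $-\tau^{(k)}/r$ into the error vector. This gives the increments $\xi_e(t)=b_i(t)a_j(t)$, where the layer index is suppressed. Define
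$$u_e(t)=\sum_{t'\le t}\xi_e(t'),\qquad \bar u_e^\pm(t)=\max_{0\le t'\le t}\pm u_e(t'),\qquad R_e(t)=\bar u_e^+(t)+\bar u_e^-(t).$$
We call $R_e$ the *range* of the path $u_e$.

### 1.4 Preliminaries on Linearized Bregman Iterations

Let $J(\theta)=\sum_e\lambda_e|\theta_e|$, with biases unregularized. LinBreg with momentum $\beta\in[0,1)$ and minibatch gradients $g^{(k)}$ is
$$
\begin{aligned}
m^{(k+1)}&=\beta m^{(k)}+(1-\beta)\tau^{(k)}g^{(k)},\\
v^{(k+1)}&=v^{(k)}-m^{(k+1)},\\
\theta_e^{(k+1)}&=\delta\operatorname{shrink}(v_e^{(k+1)};\lambda_e).
\end{aligned}\tag{1.1}
$$
Here $\operatorname{shrink}(v;\lambda)=\operatorname{sign}(v)(|v|-\lambda)_+$, $m^{(0)}=0$ and $v^{(0)}\in\partial J(\theta^{(0)})+\theta^{(0)}/\delta$. The baseline algorithm has $\beta=0$. Summing (1.1) gives
$$v_e^{(k)}=v_e^{(0)}+w_e(k),\qquad w_e(k)=\beta w_e(k-1)+(1-\beta)u_e(kr),\qquad w_e(0)=0.\tag{1.2}$$

We fix $\theta^{(0)}$ and let $s_0$ be its number of non-zero weights. The other weights are called *masked*. A weight is *used* if it is non-zero in at least one of $\theta^{(0)},\dots,\theta^{(K)}$. We write $s$ for the number of used weights.

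## 2 Bregman Training without Dense Gradients

### 2.1 Initialization of the Subgradient

For a masked weight, every $v_e^{(0)}\in[-\lambda_e,\lambda_e]$ is admissible. Define its *margins* $\Lambda_e^\pm=\lambda_e\mp v_e^{(0)}$. Then $\theta_e^{(k)}=0$ precisely when $w_e(k)\in[-\Lambda_e^-,\Lambda_e^+]$. We study three choices on the masked weights, and take $\lambda_e=\lambda$ on the other weights.

- **(Z)** $\lambda_e=\lambda$ and $v_e^{(0)}=0$.
- **(U)** $\lambda_e=\lambda$, and the $v_e^{(0)}$ are independent and uniform on $[-\lambda,\lambda]$.
- **(E)** All margins are independent exponential variables of mean $\lambda$. Equivalently, $\lambda_e$ is Gamma distributed with shape 2 and mean $\lambda$, and $v_e^{(0)}$ is uniform on $[-\lambda_e,\lambda_e]$.

All three are instances of the algorithm of Bungert et al. (2022). The first two have the same regularizer and the same initial network.

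### 2.2 From Margins to Guards

Give each masked weight two independent exponential *guards* $G_e^\pm$ of mean $\rho$, and let
$$T_e=\min\{t:u_e(t)\notin[-G_e^-,G_e^+]\}.$$
We generate the margins from the guards. For (E) we take
$$\rho=\lambda,\qquad \Lambda_e^\pm=G_e^\pm.\tag{2.1}$$
For (U) we fix a failure probability $\eta\in(0,1/2)$ and take
$$\rho=\lambda/\Gamma,\qquad \Gamma=2\log(2d^2/\eta),\qquad v_e^{(0)}=\pm\lambda\exp\!\big(-2\min(G_e^+,G_e^-)/\rho\big),\tag{2.2}$$
with the sign of the smaller guard. The minimum is exponential with mean $\rho/2$ and is independent of this sign, so $v_e^{(0)}$ is uniform.

The *guarded process* sets $\theta_e^{(k)}=0$ as long as $T_e>kr$, and otherwise follows (1.1) and (1.2). If no guard exceeds its margin, it coincides with LinBreg. Indeed, by (1.2), $w_e(k)$ is a convex combination of $u_e(0),u_e(r),\dots,u_e(kr)$. Hence $T_e>kr$ forces $\theta^{(k)}_e=0$ in LinBreg too, and the claim follows by induction on $k$.

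### 2.3 Looking Back

Since the guards are memoryless, a weight that has not yet exited does so at time $t$ with probability $1-e^{-\nu_e(t)/\rho}$, where
$$\nu_e(t)=R_e(t)-R_e(t-1).$$
Computing $\nu_e(t)$ requires the whole history of $e$. Deciding whether a random number is smaller than $\nu_e(t)$ usually does not.

Suppose that $\xi_e(t)>0$, and consider the level $u_e(t)-X$. We have $X<\nu_e(t)$ exactly when the path has never reached this level before. This can be tested by walking backwards and stopping at the first earlier visit. The walk uses only increments, so the value $u_e(t)$ need not be known. This is the look-back in Algorithm 1.

Upon acceptance we compute the path from the tape. With $\varsigma=\operatorname{sign}\xi_e(t)$ and a fresh exponential variable $X'$ of mean $\rho$, we set
$$G_e^{\varsigma}=\bar u_e^{\varsigma}(t-1)+X,\qquad G_e^{-\varsigma}=\bar u_e^{-\varsigma}(t-1)+X'.\tag{2.3}$$
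Then (2.1) or (2.2) gives the initialization of $e$, and (1.1) gives its current state.

## 3 Analysis of the Cost of Bregman Learning

The proofs are collected in the appendix. Our main theorem needs only the following assumption.

**Assumption 1 (Minibatches).** The minibatches are independent of each other and of the initialization. The $r$ samples within a minibatch are independent and identically distributed, with a law that may depend on $k$. The step sizes are deterministic.

For $r=1$ this includes every fixed sequence of samples.

### 3.1 Exactness and Cost

**Theorem 1 (Sparse backpropagation).** *Let Assumption 1 hold and put $\kappa=(1+\beta)/(1-\beta)$.*

1. *Algorithm 1 with (2.2) can be coupled to LinBreg with initialization (U), on the same minibatches, so that all $K$ iterates agree with probability at least $1-\eta$. Its expected number of operations is*
$$O\Big(Kr\,\big(N\log N+\kappa\log(d/\eta)\,\mathbb E[s]\big)\Big).$$
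2. *Algorithm 1 with (2.1) can be coupled to LinBreg with initialization (E) so that all iterates agree almost surely. Its expected number of operations is*
$$O\Big(Kr\,\big(N\log N+\kappa\,\mathbb E[s]\big)\Big).$$

*The implied constants are universal, and the algorithm needs no knowledge of $s$.*

**Remark 2 (Comparison).** A direct implementation of LinBreg takes $\Theta(Krd)$ operations. Backpropagation on a given mask with $s$ weights takes $\Theta(Kr(N+s))$. Theorem 1 reaches the latter cost, up to logarithms, without being given the mask. The count $s$ includes weights that later return to zero. It equals the final size of the network when the support grows monotonically.

**Remark 3 (Memory).** Algorithm 1 stores $O(KrN+|\mathcal A|)$ numbers, which exceeds the size of the dense model in long runs. For $\beta=0$ one may restart every $H$ steps, discarding the tape and redrawing the subgradients of all zero weights. The tape then has size $O(HrN)$. Theorem 1 applies to each period of this restarted iteration, with $s$ counted within the period. Theorem 6 below dispenses with the tape.

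**Remark 4 (Shared weights).** In a convolutional layer, one sample contributes several outer products. Treating each as one time step preserves exactness and the cost bound in terms of $|\mathcal A|$ (Lemmata 10 and 11). The comparison of $|\mathcal A|$ with $s$ can fail there, because terms within a sample can cancel.

### 3.2 The Zero Subgradient

The randomness in Theorem 1 cannot simply be dropped. The *orthogonal vectors conjecture* states that, for every $\alpha>0$, no randomized word-RAM algorithm decides in time $O(n^{2-\alpha})$ whether two lists of $n$ vectors in $\{0,1\}^D$, with $D=\lceil\log^2n\rceil$, contain an orthogonal pair. It follows from the randomized strong exponential time hypothesis (Williams, 2005).

In this section $\beta=0$. We put $U_e(k)=u_e(kr)$ and define the *soft count*
$$S_k=s_0+\sum_{e\text{ masked}}\min\Big\{1,\ \max_{j\le k}\frac{U_e(j)^2}{\lambda^2}\Big\}.$$
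Under (Z) we have $s\le S_K$, but $S_K$ also counts progress towards thresholds that are never reached.

**Theorem 5 (Hardness).** *Assume the orthogonal vectors conjecture. Let $\alpha\in(0,1)$ and let $p$ be a polynomial. No algorithm computes the iterates of LinBreg with initialization (Z), with probability at least $0.9$, in expected time $N^{2-\alpha}p(K,s)$. None does so in expected time $(N+S^{1-\alpha})p(K)$ when given a bound $S\ge S_K$. This holds already for one linear layer, the squared loss and $r=1$.*

The exponent of $S$ in this lower bound is attained. In the next theorem, $\tilde O$ hides a polynomial in the depth and in $\log(dK/(\varepsilon\eta))$.

**Theorem 6 (Cost for the zero subgradient).** *Fix a budget $S\ge N$, an accuracy $\varepsilon\in(0,1]$ and $\eta\in(0,1/2)$. There is an algorithm using $\tilde O(rS/\varepsilon^2)$ operations per step and $O(rN)+\tilde O(S/\varepsilon^2)$ memory for which the following holds with probability at least $1-\eta$.*

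*For every $k\le K$ such that its run satisfies $S_k\le S$, its first $k$ iterates are exactly those of LinBreg with the same $\theta^{(0)}$, the same minibatches, and some initial subgradient with $|v_e^{(0)}|\le\varepsilon\lambda$ on all masked weights.*

*If a tape is kept as well, the conclusion holds with initialization (Z), using $\tilde O(KrS)$ operations in total.*

In the version without a tape, the initial subgradient depends on the run. The statement is therefore one of backward stability: the entire sketching error is absorbed by the freedom in $v^{(0)}$.

### 3.3 The Cost of Reaching Stationarity

It remains to show that useful runs can have $s\ll d$. We use the smoothness and variance conditions of Bungert et al. (2022), without convexity.

**Assumption 2 (Loss and variance).** The loss $\mathcal L\ge0$ has an $L$-Lipschitz gradient. The minibatch gradients are unbiased and have variance at most $\sigma^2$.

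Let $\|g\|_{(q)}$ be the Euclidean norm of the $q$ largest entries of $g$ in modulus. A bound on $\|\nabla\mathcal L\|_{(q)}$ controls the gradient on every set of $q$ parameters, whether they are present in the network or not.

**Theorem 7 (Stationarity with few weights).** *Let Assumptions 1 and 2 hold, with $\beta=0$ and $\delta=1$. Put $\Delta=\mathcal L(\theta^{(0)})$. For $1\le q\le d$ and $0<\varepsilon^2\le L\Delta$, choose*
$$M=\Big\lceil\frac{L\Delta}{\varepsilon^2}\Big\rceil,\quad H=\max\Big\{1,\Big\lceil\frac{\sigma^2}{\varepsilon^2}\Big\rceil\Big\},\quad K=MH,\quad\tau=\frac1{8LH},\quad\lambda=\frac{\varepsilon}{L\sqrt q}.$$
*With a universal constant $C$, LinBreg with initialization (U) or (Z) satisfies*
$$\frac1M\sum_{j=0}^{M-1}\mathbb E\,\|\nabla\mathcal L(\theta^{(jH)})\|_{(q)}^2\le C\varepsilon^2.$$
*Moreover, $\mathbb E[s]\le s_0+C\sqrt{dq}\,M^{3/2}$ under (U), and $\mathbb E[S_K]\le s_0+CqM^3$ under (Z).*

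Here $K=O(L\Delta/\varepsilon^2+L\Delta\sigma^2/\varepsilon^4)$ is the usual iteration count of SGD, which controls the full gradient norm (Ghadimi and Lan, 2013). Theorems 1 and 6, together with Markov's inequality, give the following.

**Corollary 8 (Total cost).** *Under (U), this run can be generated at an expected cost per sample of $\tilde O(N+s_0+\sqrt{dq}\,M^{3/2})$. Under (Z), it can be generated with probability $0.9$ at an amortized cost per sample of $\tilde O(N+s_0+qM^3)$.*

For bounded depth, $q,s_0=O(N)$ and fixed $M$, these costs are $\tilde O(N^{3/2})$ and $\tilde O(N)$. A dense gradient costs up to $\Theta(N^2)$.

## 4 Conclusion

Bregman learning does not need dense gradients. With a random initial subgradient, the search for the mask costs only logarithmically more than training on it. With the zero subgradient this is impossible under a standard conjecture, and the soft count takes the place of the number of used weights.

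The results are operation counts, and we report no experiments. A random subgradient activates a weight with probability roughly proportional to the range of its accumulated gradient. This is less selective than a common threshold, and its effect on test accuracy should be measured. AdaBreg is not covered, since its entrywise normalization destroys the outer product structure. Group sparsity also remains open, as it leads to exit problems from balls.

## Appendix

## A Proofs from Section 3.1

We first show that proposals can be drawn without visiting all weights.

**Lemma 9 (Proposals).** *Given $a(t)$ and $b(t)$, the proposal step takes $O(N\log N+\mathbb E[\#\text{proposals}])$ expected operations.*

*Proof.* In each layer, sort the columns by decreasing $|a_j(t)|$. In a fixed row, the proposal probabilities then satisfy $q_1\ge q_2\ge\dots$. Split the columns into blocks of ranks $[2^h,2^{h+1})$. In block $h$, select positions independently with probability $q_{2^h}$ by making geometric jumps. Keep a selected position $j$ with probability $q_j/q_{2^h}$. This gives the required law.

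For $h\ge1$, the expected number of selections is at most $2^hq_{2^h}$, which is at most twice the sum of the $q_j$ in block $h-1$. So the expected total is at most $3\sum_jq_j$. Each of the $O(\log N)$ blocks of a row costs $O(1)$ further operations. ∎

Let $\mathcal H_t$ be generated by the first $t$ samples and by the identities, exit times and guards of the weights with $T_e<t$. In the guarded process, the increments of *all* weights up to time $t$ are $\mathcal H_t$-measurable. For Algorithm 1 we use the same notation, with $T_e$ the time at which $e$ is accepted.

**Lemma 10 (Exactness).** *The samples, iterates, exit times and revealed guards of Algorithm 1 have the same joint law as those of the guarded process. On $\{T_e\ge t\}$,*
$$\mathbb P(T_e=t\mid\mathcal H_t)=1-e^{-\nu_e(t)/\rho}.\tag{A.1}$$

*Proof.* Consider the guarded process. We claim that, given $\mathcal H_t$, the excesses $G_e^\pm-\bar u_e^\pm(t-1)$ of the masked weights with $T_e\ge t$ are independent exponential variables of mean $\rho$.

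This holds for $t=1$. Suppose it holds for $t$. A weight exits at time $t$ precisely when its excess on the side $\varsigma=\operatorname{sign}\xi_e(t)$ is smaller than $\nu_e(t)$. Given $\mathcal H_t$, this event involves only that weight's guards. Revealing the exits and their guards therefore preserves independence among the remaining weights. By memorylessness, their excesses over $\bar u_e^\pm(t)$ are again exponential. The next sample is independent of all this, which completes the induction.

Thus, given $\mathcal H_t$, exits are independent and have probability (A.1). For an exiting weight, the excess on side $\varsigma$ is an exponential variable conditioned to be below $\nu_e(t)$. The other excess is an independent exponential variable.

The proposal step of Algorithm 1 is equivalent to drawing a fresh exponential $X$ for every weight and proposing it if $X<|\xi_e(t)|$. After index $t'$ has been processed in the look-back,
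$$z=\varsigma\big(u_e(t)-u_e(t'-1)\big)-X.$$
The weight is therefore accepted precisely when $X<\varsigma u_e(t)-\bar u_e^\varsigma(t-1)$, that is, when $X<\nu_e(t)$. With (2.3), the two processes have the same transition law. ∎

The next lemma is the key estimate. From now on, $\mathcal A$ denotes the final tracked set.

**Lemma 11 (Amortization).** *Algorithm 1 takes $O(T(N\log N+\mathbb E|\mathcal A|))$ expected operations.*

*Proof.* Fix a masked weight $e$. We say that step $t$ *crosses* a level $\zeta$ if $\zeta$ lies strictly between $u_e(t-1)$ and $u_e(t)$. If $t$ crosses $\zeta$ and $t'<t$ is the last earlier step that does so, put $c_t(\zeta)=t-t'$. In all other cases put $c_t(\zeta)=0$.

A proposal at time $t$ tests the level $\zeta=u_e(t)-\varsigma X$, which step $t$ crosses. Almost surely, $\zeta$ is not a value of the path up to time $t$. If the proposal is rejected, the look-back stops at the previous crossing of $\zeta$. It has then read $c_t(\zeta)+1\le2c_t(\zeta)$ increments.

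Given $\mathcal H_t$, the proposed level has a sub-probability density bounded by $1/\rho$. Also, $\{T_e\ge t\}$ is $\mathcal H_t$-measurable. Hence the expected number of reads in rejected look-backs for $e$ is at most
$$\frac2\rho\,\mathbb E\int_{\mathbb R}\ \sum_{t\le T\wedge T_e}c_t(\zeta)\,d\zeta.$$
For fixed $\zeta$, the sum telescopes and is at most $T$. It vanishes unless $\zeta$ was crossed by time $T\wedge(T_e-1)$. The expression is therefore at most
$$\frac{2T}{\rho}\,\mathbb E\,R_e\big(T\wedge(T_e-1)\big).$$
By (A.1) and the inequality $ye^{-y}\le1-e^{-y}$,
$$
\begin{aligned}
\frac1\rho\,\mathbb E\,R_e\big(T\wedge(T_e-1)\big)
&=\sum_{t\le T}\mathbb E\Big[\mathbf 1_{T_e>t}\,\frac{\nu_e(t)}\rho\Big]
=\sum_{t\le T}\mathbb E\Big[\mathbf 1_{T_e\ge t}\,\frac{\nu_e(t)}\rho\,e^{-\nu_e(t)/\rho}\Big]\\
&\le\sum_{t\le T}\mathbb P(T_e=t)=\mathbb P(e\in\mathcal A).
\end{aligned}
$$
Summing over $e$, all rejected look-backs read at most $2T\,\mathbb E|\mathcal A|$ increments in expectation. This also bounds their expected number.

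Each tracked weight is accepted at most once, at cost $O(T)$, and receives at most $T$ further proposals. Backpropagation and the updates cost $O(N+|\mathcal A|)$ per sample. Lemma 9 accounts for the remaining work. ∎

To compare tracked and used weights, we need the maximal inequality of Montgomery-Smith (1993); see also de la Peña and Giné (1999, Theorem 1.1.5). If $\Sigma_1,\dots,\Sigma_r$ are the partial sums of independent, identically distributed real random variables, then for all $y>0$,
$$\mathbb P\Big(\max_{j\le r}|\Sigma_j|>y\Big)\le9\,\mathbb P\big(|\Sigma_r|>y/30\big).\tag{A.2}$$

**Lemma 12 (Tracked and used weights).** *Run LinBreg with margins given by (2.1) or (2.2), and put $\Gamma=1$ in the first case. For every masked weight $e$,*
$$\mathbb P(T_e\le T)\le(1+1202\,\kappa\Gamma)\,\mathbb P(e\text{ is used}).$$

*Proof.* Consider the *frozen run*, in which $\theta_e$ is held at zero and everything else is unchanged. Its paths $\tilde u_e$ and $\tilde w_e$ are independent of the guards of $e$. It agrees with LinBreg until $e$ is first used.

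Let $R_u$, $R_b$ and $R_w$ be the ranges of $(\tilde u_e(t))_{t\le T}$, $(\tilde u_e(kr))_{k\le K}$ and $(\tilde w_e(k))_{k\le K}$, respectively. Put $\phi(y)=\min\{1,y/\lambda\}$.

The weight $e$ is used precisely when $\tilde w_e$ leaves $[-\Lambda_e^-,\Lambda_e^+]$. Given the frozen run, this has probability $1-e^{-R_w/\lambda}$ under (E) and $\min\{1,R_w/(2\lambda)\}$ under (U). In both cases,
$$\mathbb P(e\text{ is used})\ge\tfrac12\,\mathbb E\phi(R_w).\tag{A.3}$$
If $T_e\le T$ and $e$ is not used, then $\tilde u_e$ leaves the guard interval. Given the frozen run, the latter event has probability $1-e^{-R_u/\rho}$. Therefore
$$\mathbb P(T_e\le T)\le\mathbb P(e\text{ is used})+\Gamma\,\mathbb E\phi(R_u).\tag{A.4}$$

Solving (1.2) for $\tilde u_e(kr)$ gives $R_b\le\kappa R_w$. To compare $R_u$ with $R_b$, put
$$Y_k=|\tilde u_e(kr+r)-\tilde u_e(kr)|,\qquad Z_k=\max_{j\le r}|\tilde u_e(kr+j)-\tilde u_e(kr)|.$$
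Then $\max_kY_k\le R_b$ and $R_u\le R_b+2\max_kZ_k$. Given the guards and the earlier minibatches, the increments within minibatch $k$ are independent and identically distributed. So (A.2) yields
$$
\begin{aligned}
\mathbb P(\max_kZ_k>y)&\le\mathbb P(\max_kY_k>y/30)+\sum_k\mathbb P\big(\max_{j<k}Y_j\le y/30,\ Z_k>y\big)\\
&\le10\,\mathbb P(\max_kY_k>y/30).
\end{aligned}
$$
Integrating over $y\in(0,\lambda)$ gives $\mathbb E\phi(\max_kZ_k)\le300\,\mathbb E\phi(R_b)$. Since $\phi$ is increasing, concave and subadditive,
$$\mathbb E\phi(R_u)\le601\,\mathbb E\phi(R_b)\le601\,\kappa\,\mathbb E\phi(R_w).$$
Combine this with (A.3) and (A.4). ∎

*Proof of Theorem 1.* By Lemma 10, we may couple Algorithm 1 to the guarded process. Under (2.1), guards and margins are equal, so this process is LinBreg. Lemmata 11 and 12 then prove the second statement.

Under (2.2), all guards are at most $\lambda/2$, except with probability $2de^{-\Gamma/2}=\eta/d$. On this event, let $G$ be the smaller guard of a weight. The margin on its side is
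$$\lambda(1-e^{-2G/\rho})\ge\lambda(1-e^{-2G/\lambda})\ge G,$$
because $1-e^{-y}\ge y/2$ on $[0,1]$. The other margin is at least $\lambda$. Thus no guard exceeds its margin, and the guarded process is LinBreg by Section 2.2.

The exceptional event contributes at most $d\cdot\eta/d\le1$ to $\mathbb E|\mathcal A|$. By Lemma 12, $\mathbb E|\mathcal A|\le1+O(\kappa\Gamma\,\mathbb E[s])$. Lemma 11 finishes the proof. ∎

## B Proofs from Section 3.2

*Proof of Theorem 5.* Let $p_1,\dots,p_n$ and $q_1,\dots,q_n$ be vectors in $\{0,1\}^D$. Train an $n\times n$ matrix $W$ on the loss $\frac12\|Wx-y\|^2$, starting from $W=0$, with $\tau=\delta=1$ and $\lambda=D$. As long as $W=0$, a sample $(x,y)$ adds $yx^\top$ to $v$.

For $t\le D$, use $x_t=(q_{j,t})_j$ and $y_t=-(p_{i,t})_i$. All entries of $v$ remain in $[-D,0]$, so $W$ remains zero. In one last step, use $x=\mathbf 1$ and $y=(D+\frac12)\mathbf 1$. Then
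$$v_{ij}=D+\tfrac12-\langle p_i,q_j\rangle.$$
Hence $s>0$ precisely when there is an orthogonal pair. Here $N=2n$, $K=D+1$ and $S_K\le n^2$.

Run the supposed algorithm for ten times its time bound, evaluated at $s=0$ or $S=n^2$. Answer "yes" if it has not finished or has returned a non-zero iterate. By Markov's inequality, the answer is correct with probability at least $0.8$. The running time is $O(n^{2-\alpha'})$ for some $\alpha'>0$, contradicting the conjecture. ∎

The next lemma is a form of the result of Pagh (2013). We include a proof for the version we need.

**Lemma 13 (Large entries).** *Let a matrix $V$ with at most $N$ rows and columns be presented as a sum of outer products. Suppose that $\sum_e\min\{1,V_e^2/\gamma^2\}\le Q$, with $Q\ge1$. There is a random linear sketch, chosen independently of $V$, whose size, update time per outer product and decoding time are $\tilde O(N+Q)$. With probability $1-\eta'$, it returns a list that contains all $e$ with $|V_e|\ge\gamma$ and no $e$ with $|V_e|<\gamma/2$. Here $\tilde O$ hides a polynomial in $\log(NQ/\eta')$.*

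*Proof.* Let $\ell$ be the number of bits of an index $(i,j)$, and let $B$ be the least power of two with $B\ge68(\ell+1)Q$. Give every row and column an independent uniform residue modulo $B$ and an independent random sign. Send $(i,j)$ to the bucket given by the sum of its residues, with the product of its signs.

Store the bucket sums of $V$. For each bit position, also store those of the submatrix of indices whose bit equals one. For an outer product, each of these $\ell+1$ arrays is a cyclic convolution, computable in time $O(N+B\log B)$.

Fix $e$. Two distinct entries collide with probability $1/B$ and have uncorrelated signs. At most $Q$ entries have modulus at least $\gamma$, so another such entry lands in the bucket of $e$ with probability at most $Q/B$. In each array, the other smaller entries contribute noise with second moment at most $Q\gamma^2/B$. By Chebyshev's inequality, with probability at least
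$$1-Q/B-16(\ell+1)Q/B\ge3/4,$$
the error in this bucket is below $\gamma/4$ in all arrays. The first array then estimates $V_e$ within $\gamma/4$. If $|V_e|\ge\gamma$, comparing the moduli in the other arrays with $\gamma/2$ reveals the bits of $e$.

Use $O(\log(N/\eta'))$ independent copies and decode every bucket. Retain the decoded indices whose median estimate has modulus at least $3\gamma/4$. A union bound over all entries proves the claim. ∎

*Proof of Theorem 6.* Put $h=\lfloor\log_2K\rfloor+1$, $\gamma=\varepsilon\lambda/(2h)$ and $Q=4\lambda^2S/\gamma^2$. For each dyadic block $I$ of steps and each layer, sketch the sum $V(I)$ of the increments in $I$, using fresh randomness. When $I$ ends, decode the sketch, track the listed weights, and discard the sketch. At most $h$ sketches per layer exist at any time. Tracked weights are updated exactly, and all others are held at zero.

A sketch has no influence on the run until its block ends, so it is independent of $V(I)$. If $I$ ends at step $k$ and $S_k\le S$, then $V(I)$ satisfies the hypothesis of Lemma 13, since $|V_e(I)|\le2\max_{j\le k}|U_e(j)|$. There are at most $2K$ blocks. Choosing $\eta'$ accordingly, all these decodings succeed with probability $1-\eta$. We work on this event, up to a step with $S_k\le S$.

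A listed masked weight has $\max_j|U_e(j)|\ge\gamma/4$. Thus at most $s_0+16\lambda^2S/\gamma^2=\tilde O(S/\varepsilon^2)$ weights are tracked. The algorithm halts if this bound is exceeded, which gives the time and memory bounds.

Every initial segment of steps is a disjoint union of at most $h$ blocks. Hence a weight not listed by the end of step $j$ satisfies
$$|U_e(j)|<h\gamma=\varepsilon\lambda/2.$$
When a masked weight is first listed, at the end of step $j$, we set $v_e^{(j-1)}=0$ and apply the current minibatch exactly. This is the LinBreg update for the initial value $v_e^{(0)}=-U_e(j-1)$, which need not be computed. For $i<j$ we have
$$|v_e^{(i)}|=|U_e(i)-U_e(j-1)|\le\varepsilon\lambda\le\lambda,$$
so holding the weight at zero was correct. For weights not yet listed, take $v_e^{(0)}=0$. This proves the first statement.

With a tape, take $\varepsilon=1$ and compute $U_e(j)$ exactly when $e$ is listed. This costs $O(Kr)$ per tracked weight and gives the trajectory for (Z). ∎

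## C Proof from Section 3.3

*Proof of Theorem 7.* Put $h=H\tau=1/(8L)$, so that $\lambda\sqrt q=8h\varepsilon$. Consider one block of $H$ steps, with iterates $\theta_j,v_j$ and minibatch gradients $g_j$. Write $\bar g=\nabla\mathcal L(\theta_0)$ and
$$P=\|\theta_H-\theta_0\|,\qquad D=\max_{j\le H}\|\theta_j-\theta_0\|,\qquad\Xi=\max_{j\le H}\Big\|\tau\sum_{i<j}\big(g_i-\nabla\mathcal L(\theta_i)\big)\Big\|.$$
Doob's inequality gives $\mathbb E\,\Xi^2\le4H\tau^2\sigma^2\le4h^2\varepsilon^2$. By smoothness,
$$\|v_j-v_0+j\tau\bar g\|\le F:=D/8+\Xi.$$

**Descent.** Shrinkage is 1-Lipschitz and monotone in each coordinate. Therefore
$$\|\operatorname{shrink}(v_0-j\tau\bar g)-\theta_0\|\le\|\operatorname{shrink}(v_0-h\bar g)-\theta_0\|\le P+F.$$
It follows that $D\le P+2F$, and hence $F\le P/6+4\Xi/3$. Shrinkage also satisfies $\langle v_H-v_0,\theta_H-\theta_0\rangle\ge P^2$. The descent inequality for $L$-smooth functions now gives
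$$h\big(\mathcal L(\theta_H)-\mathcal L(\theta_0)\big)\le-P^2+FP+\frac{P^2}{16}\le-\frac{P^2}2+2\Xi^2.$$
Index the blocks by $j=0,\dots,M-1$. Summing and using $L\Delta\le M\varepsilon^2$, we obtain
$$\sum_j\mathbb EP_j^2\le32Mh^2\varepsilon^2,\qquad\mathbb E\mathcal L(\theta^{(jH)})\le2M\varepsilon^2/L.\tag{C.1}$$

**Stationarity.** All entries of $v-\theta$ lie in $[-\lambda,\lambda]$. Thus, in each block,
$$h\|\bar g\|_{(q)}\le P+F+2\lambda\sqrt q=P+F+16h\varepsilon.$$
Squaring, averaging over the blocks and applying (C.1) proves the first claim.

**Soft count.** Let $U_e^*=\max_{k\le K}|U_e(k)|$, and split $U(k)$ into drift and martingale parts. The vector of coordinatewise maxima of the drift has norm at most
$$\tau\sum_{k<K}\|\nabla\mathcal L(\theta^{(k)})\|\le h\sum_j\big(\|\bar g_j\|+LD_j\big).$$
Since $\|\nabla\mathcal L\|^2\le2L\mathcal L$, (C.1) gives $\mathbb E\|\bar g_j\|^2\le4M\varepsilon^2$. It also gives $\sum_j\mathbb ED_j^2=O(Mh^2\varepsilon^2)$. By Minkowski's inequality, the displayed sum has second moment $O(h^2\varepsilon^2M^3)$.

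By Doob's inequality in each coordinate, the martingale part contributes at most $4K\tau^2\sigma^2\le4Mh^2\varepsilon^2$. Hence
$$\sum_e\mathbb E(U_e^*)^2=O(h^2\varepsilon^2M^3)=O(q\lambda^2M^3),\tag{C.2}$$
which bounds $\mathbb E[S_K]$.

**Used weights.** Under (U), fix a masked weight and consider its frozen run from the proof of Lemma 12. Let $\mu=\min\{\tilde U_e^*,\lambda\}$. Given this run, $e$ is used with probability at most $\mu/\lambda$.

The variable $\Lambda=\lambda-|v_e^{(0)}|$ is uniform on $[0,\lambda]$ and independent of the frozen run. If $e$ is used, then $U_e^*>\Lambda$, and otherwise $U_e^*=\tilde U_e^*$. Thus $U_e^*\ge\min\{\mu,\Lambda\}$, whose conditional mean is $\mu-\mu^2/(2\lambda)\ge\mu/2$. We conclude that
$$\mathbb P(e\text{ is used})\le2\,\mathbb E[U_e^*]/\lambda.$$
Summing over $e$ and applying the Cauchy–Schwarz inequality with (C.2) gives $\mathbb E[s]\le s_0+C\sqrt{dq}\,M^{3/2}$. ∎
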